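# Tests of Conditional Independence for Time Series with Many Lags: Finite-Sample Validity and the Optimal Rate at Every Lag Order

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how the power of a test of conditional independence for time series depends on the number $p$ of lags in the conditioning vector, and we answer the question for finite-valued series. Exact conditional tests are of no help: they have no power even against i.i.d. dependent pairs. We construct a test from pairwise differences and from exchanges of path segments. Its level is guaranteed for every $n$ and $p$, without stationarity, mixing or positivity. Against any positive Markov alternative of fixed order, it detects departures above the scale $N^{-1/2}$, where $N=\sum_w\min\{n\pi(w),n^2\pi(w)^2\}$ and $\pi$ is the law of the $p$ lags. No valid test detects smaller ones, even if it is tailored to the alternative. The parametric rate therefore survives up to $p\approx\log n/H$, where $H$ is the Shannon entropy rate. Beyond that point we find the exact exponent of the rate. A fixed alternative is detectable if and only if $2\log n-pH_2\to\infty$, where $H_2$ is the Rényi entropy rate of order two.

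## 1 Introduction

Two series $Y_t$ and $Z_t$ are conditionally independent given $W_t$ when their joint conditional distribution function is the product of its marginals. Song and Wei (2021) test this hypothesis when $W_t$ consists of $p$ lags of the observed process and the process has a Markov property of order $p$. They keep $p$ fixed and obtain power against alternatives at distance $n^{-1/2}$. The Markov property becomes more credible as $p$ grows, so it is natural to ask what additional lags cost.

One feature of their null sets it apart from the i.i.d. problem: the pair $(Y_t,Z_t)$ under test is itself a component of $W_{t+1}$. Whether a value of the conditioning vector is seen again may thus depend on what happened when it was first seen. With many lags, most values that recur do so only once or twice, and this selection need not average out.

Existing tests for time series avoid the difficulty by estimating the conditional laws accurately. This is true of the kernel tests of Su and White (2007, 2008) and Song and Wei (2021). It is also true of the regression tests of Wieck-Sosa et al. (2025) and Shi and Shah (2026). For finite alphabets, the $\chi^2$ theory of Billingsley (1961) and Kontoyiannis and Skoularidou (2016) concerns a fixed order. Single-trajectory identity tests (Daskalakis et al., 2018; Cherapanamjeri and Bartlett, 2019; Wolfer and Kontorovich, 2020) use samples at least as large as the state space. For i.i.d. data, conditional independence can be tested from fewer observations than there are conditioning values (Canonne et al., 2018; Kim et al., 2024), but the arguments condition on the whole design, which here reveals the responses. Two general devices give finite-sample validity for Markov chains. One is conditioning on sufficient statistics (Besag and Mondal, 2013). The other is a likelihood ratio with a universal numerator (Ryabko and Astola, 2006; Wasserman et al., 2020).

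In this paper we give a test that is valid in finite samples under every Markov chain satisfying the null. We show that it has the optimal separation rate at every lag order and every significance level, separately for each positive Markov alternative of fixed order. We also show that neither general device can achieve this. To our knowledge, no previous test of this null is both valid and powerful when almost every observed value of $W_t$ occurs only once.

Several ingredients are classical. Exchanges of path segments come from Diaconis and Freedman (1980), and the normal mixture of exponential supermartingales from Robbins and Siegmund (1970). The scale $\log n/H$ is the limit for estimating block distributions (Marton and Shields, 1994), and $2\log n/H_2$ is the length of the longest match between random sequences (Arratia and Waterman, 1985). Our lower bound adapts the correlated perturbations of Robins et al. (2009). What is new is the use of segment exchanges to remove the selection effect, and the sharp rates that result.

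We work with finite-valued series, such as signs, ratings or exceedance indicators, whereas Song and Wei assume densities. This isolates the effect of the lags from that of smoothness. With densities, some further restriction is unavoidable even for i.i.d. data (Shah and Peters, 2020).

Section 2 defines the test, and Section 3 establishes its level. Section 4 studies consistency and local power. Section 5 treats the two standard calibrations, and Section 6 concludes. Assumptions and proofs are in the appendices.

## 2 The testing procedure

Let $\xi_t=(X_{t+1},Y_t,Z_t)$ take values in a finite alphabet $\mathbb A=\mathsf X\times\mathsf Y\times\mathsf Z$. Here $\mathsf Y\subset\mathbb R^{d_y}$ and $\mathsf Z\subset\mathbb R^{d_z}$ have at least two points each, and $\mathsf X$ may be a single point. The conditioning vector of Song and Wei is
$$W_t=(\xi_{t-p},\dots,\xi_{t-1}),$$
which we call the *context* at time $t$. We observe $W_1,\xi_1,\dots,\xi_n$, with $n\ge 9$ and $p\ge1$, and write $\mathcal F_t=\sigma(W_1,\xi_1,\dots,\xi_{t-1})$. The maintained assumption is
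$$\mathrm P(\xi_t=a\mid\mathcal F_t)=q(a\mid W_t)\tag{1}$$
for an unknown kernel $q$. Without $X$, this is the Markov property of Song and Wei. With $X$, it also requires $X$ to be part of the chain. The null hypothesis is
$$\mathrm H_0:\quad\Delta(w,y,z):=F_{Y,Z|W}(y,z|w)-F_{Y|W}(y|w)F_{Z|W}(z|w)=0\quad\text{for all }w,y,z.\tag{2}$$

At two equal contexts, the kernel of Song and Wei's $U$-process is a multiple of
$$h_{y,z}(a,a')=\{1(y_a\le y)-1(y_{a'}\le y)\}\{1(z_a\le z)-1(z_{a'}\le z)\},$$
where $y_a$ and $z_a$ are components of the letter $a$. For two independent draws from $q(\cdot|w)$, its mean is $2\Delta(w,y,z)$. For two observed visits to $w$, this may fail. Suppose that $Y$ and $Z$ are independent fair bits at $w$, and that the chain returns to $w$ exactly when $Y=Z$. Given that a second visit occurs, $h_{0,0}$ then has mean $1/4$. Our statistic is built in two steps, the second of which removes this effect.

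**Comparing two blocks.** Let $m=\lfloor n/9\rfloor$, and let $A,B\in\mathbb A^m$. Each position $i>p$ in either word has a context, formed by the preceding $p$ letters of that word. For each $w$ and $j$, pair the $j$th position of $A$ having context $w$ with the $j$th such position of $B$, whenever both exist.

Let $v$ be a word of length $0\le|v|\le p$, and let $\gamma=(v,y,z)$ with $(y,z)\in\mathsf Y\times\mathsf Z$. Write $R_v(A,B)$ for the number of pairs whose context ends in $v$. Put
$$T_\gamma(A,B)=\sum h_{y,z}(a,a'),$$
where the sum is over those pairs, and $a,a'$ are the letters at the paired positions of $A$ and $B$. Let $B_s=(\xi_s,\dots,\xi_{s+m-1})$ and $R_0=1+R_\emptyset(B_1,B_{m+1})$. Define
$$\Phi(A,B)=\sum_\gamma\omega_\gamma\left(\frac{R_0}{R_0+R_v}\right)^{1/2}\exp\left\{\frac{T_\gamma^2}{2(R_0+R_v)}\right\},\qquad\omega_\gamma=\frac{2^{-|v|-1}}{|\mathbb A|^{|v|}\,|\mathsf Y|\,|\mathsf Z|},\tag{3}$$
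with $R_v$ and $T_\gamma$ evaluated at $(A,B)$. The weights sum to at most one.

**Choosing the blocks.** A *switch* is a quadruple $(s,s',t,t')$ such that
$$2m<s,\qquad s+m\le s'<t,\qquad t+m\le t'\le n,\qquad W_s=W_t,\qquad W_{s'}=W_{t'}.$$
The path segments over $[s,s')$ and $[t,t')$ then start in the same context and end in the same context. Under any kernel, the chain was equally likely to traverse them in the opposite order.

Let $\mathcal S$ be the set of switches, and let $Q_k=\#\{s<t\le k:W_s=W_t\}$. The test statistic is
$$\mathcal E_n=\frac{1+Q_{2m}}{(1+Q_n)^3}\sum_{(s,s',t,t')\in\mathcal S}\Phi(B_s,B_t),\tag{4}$$
and we reject at level $\alpha$ when $\mathcal E_n\ge1/\alpha$.

No bandwidth, first-step estimator or resampling is involved. The statistic is computable in polynomial time, since a word $v$ that does not occur contributes only its weights to (3).

## 3 Finite-sample null behavior

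**Theorem 1.** *Suppose Assumption A1 in Appendix A holds. Then under the null, for all $n$ and $p$, $\mathrm E\,\mathcal E_n\le1$. Hence $\mathrm P(\mathcal E_n\ge1/\alpha)\le\alpha$ for every $\alpha\in(0,1)$.*

The chain may be reducible, periodic or deterministic at some contexts, and its initial law is arbitrary.

**Remark 1.** The statistic $T_\gamma$ is not a martingale. It is the average of two unobservable sums. The first is a martingale when $B$ is generated after $A$, and the second when $A$ is generated after $B$. A switch makes the two orders equally likely, so martingale bounds apply to both sums.

## 4 Consistency and asymptotic local power

We consider alternatives $P$ that are stationary Markov chains of a fixed order $r\le p$, with transition probabilities at least $\varepsilon>0$. This is Assumption A2. Both $P$ and $p$ may vary with $n$, and the test uses neither $r$ nor $\varepsilon$.

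Let $\pi(w)$ be the stationary probability of the word $w$, and set
$$\delta=\max_{w,y,z}|\Delta(w,y,z)|,\qquad N=\sum_{w\in\mathbb A^p}\min\{n\pi(w),\,n^2\pi(w)^2\}.\tag{5}$$
Roughly, $N$ is the number of observations whose context has been seen before. The next two theorems show that it is the effective sample size.

**Theorem 2.** *Suppose Assumption A2 holds, and let $\alpha_n\le1/2$. If $\delta^2N/\log(1/\alpha_n)\to\infty$, then $P(\mathcal E_n\ge1/\alpha_n)\to1$.*

**Theorem 3.** *Suppose Assumption A2 holds. There is a constant $C=C(\mathbb A,r,\varepsilon)$ with the following property. Put $D=C\delta^2(N+\sqrt N)$. If a possibly randomized test has level $\alpha$ under every law satisfying (1) and (2), its power $\beta$ at $P$ satisfies*
$$\beta\le\min\left\{\alpha+\sqrt D,\ \ \frac{D+\log2}{\log(1/\alpha)},\ \ 1+\alpha-\tfrac12e^{-D}\right\}.\tag{6}$$
*In particular, $\beta\le\alpha_n+o(1)$ whenever $\delta^2N/\log(1/\alpha_n)\to0$.*

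The test in Theorem 3 may depend on $P$. The separation rate $\{\log(1/\alpha)/N\}^{1/2}$ is thus optimal for each alternative, with no logarithmic gap, and the single statistic (4) attains it for all of them.

To evaluate $N$, fix a chain $P$ satisfying A2. Form its transition matrix on $\mathbb A^r$ and raise each nonzero entry to the power $\theta$. Let $\Lambda(\theta)$ be the logarithm of the Perron root of the resulting matrix. The Shannon and second-order Rényi entropy rates are $H=-\Lambda'(1)$ and $H_2=-\Lambda(2)$. For an i.i.d. sequence, $\Lambda(\theta)=\log\sum_aP(a)^\theta$.

**Corollary 1.** *Let $P$ be a fixed alternative satisfying A2, with $\delta>0$. There are tests whose size tends to zero and whose power at $P$ tends to one if and only if*
$$2\log n-pH_2\to+\infty.$$

**Corollary 2.** *Let $P_n$ satisfy A2, with transition probabilities converging to those of $P$, and let $p/\log n\to\tau\in[0,\infty)$. Then, with $N$ computed under $P_n$,*
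$$N=n^{\kappa(\tau)+o(1)},\qquad\kappa(\tau)=\min_{1\le\theta\le2}\{\theta+\tau\Lambda(\theta)\}.\tag{7}$$
*At a fixed level, the optimal separation rate is therefore $n^{-\kappa(\tau)/2+o(1)}$ for $\tau<2/H_2$. If $\tau<1/H$, then $N/n\to1$ and the rate is exactly $n^{-1/2}$. If $\tau>1/H$, then $\kappa(\tau)<1$, and no valid test has nontrivial power at distance $O(n^{-1/2})$.*

**Remark 2.** Formula (7) has up to three phases, with $H_*=-\Lambda'(2)$:

- For $\tau\le1/H$, the exponent equals $1$.
- For $1/H<\tau<1/H_*$, the minimizer is interior. The information comes from contexts with probability near $1/n$.
- For $\tau\ge1/H_*$, the exponent is $2-\tau H_2$. The information comes from rare coincidences.

For example, let $P$ consist of two independent i.i.d. Bernoulli$(0.1)$ series. The number of possible contexts exceeds $n$ once $p>0.72\log n$. Nevertheless, the parametric rate persists up to $1.54\log n$, and polynomially small departures remain detectable up to $5.04\log n$.

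## 5 Conditional and likelihood ratio calibrations

Suppose first that $X$ is absent. Let $\Sigma$ consist of $W_1$, the frequency table of $(W_t,Y_t)$ and the frequency table of $(W_t,Z_t)$. The null probability of a path depends only on $\Sigma$. An *exact conditional test* is one that has level $\alpha$ under the uniform law on the paths with each given value of $\Sigma$. For i.i.d. triples, the analogous construction gives the permutation and exact Cochran–Mantel–Haenszel tests.

A *universal likelihood ratio test*, with or without $X$, rejects when $\widehat P/\sup_q\prod_tq(\xi_t|W_t)\ge1/\alpha$. The supremum is over null kernels, and $\widehat P$ is any probability mass function for $(\xi_1,\dots,\xi_n)$ given $W_1$, evaluated at the data.

**Theorem 4.** *Suppose Assumption A2 holds.*

*(i) Let $X$ be absent, and let the transition probabilities have the form $P(y,z|v)=f_1(v,y)f_2(v,z)f_3(y,z)$. Then every exact conditional test has power at most $\alpha$, for all $n$ and $p$.*

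*(ii) In the setting of Corollary 2 with $\tau>1/H$, the power of every universal likelihood ratio test tends to zero.*

Part (i) covers every positive i.i.d. law of $(Y_t,Z_t)$, however strong the dependence. The reason is that the table of contexts already contains the joint table of $(Y_t,Z_t)$, so conditioning removes the evidence. Part (ii) shows that likelihood ratio tests stop at $\log n/H$. Since $H_2\le H$, our test works for at least twice as many lags.

## 6 Conclusion

For finite-valued Markov series, the cost of conditioning on $p$ lags is captured, up to constants, by the number $N$ in (5). One test attains the corresponding rate while keeping its level under every null chain. The constants in (4) are conservative, and we have not studied its small-sample power. Sharp constants, and alternatives whose own order grows with $n$, are not covered by our results.

## Appendix A. Assumptions

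**A1.** Equation (1) holds with a kernel $q$ that does not depend on $t$. The law of $W_1$ is arbitrary.

**A2.** Under $P$, the process $(\xi_t)$ is a stationary Markov chain of order $r$, with $1\le r\le p$, and all its transition probabilities are at least $\varepsilon>0$. The alphabet, $r$ and $\varepsilon$ are fixed, while $P$ and $p$ may depend on $n$.

**Remark on A2.** This assumption concerns the alternative only. The null hypothesis is never restricted beyond A1.

## Appendix B. Technical Lemmas

Assumption A2 holds throughout this appendix. Constants $c,C>0$ and $\rho\in(0,1)$ depend only on $(\mathbb A,r,\varepsilon)$ and may change from line to line. Write
$$\pi_w=\pi(w),\qquad\pi_k(w,w')=P(W_t=w,\,W_{t+k}=w'),\qquad\bar Q=n^2\sum_w\pi_w^2\ge N.$$
Call a context $w$ *light* if $n\pi_w\le1$, and *heavy* otherwise.

**Lemma B1.**

*(a) Given all letters before time $t$, the probability that a word $u$ occurs starting at time $t+g$, where $g\ge0$, is at most $\min\{(1+C\rho^g)\pi(u),\,\rho^{|u|}\}$. In particular, the joint law of at most four disjoint blocks is at most $C$ times the product of their laws.*

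*(b) Let $\psi(x)$ be either $x^2$ or $\min(x,x^2)$. For every $v\in\mathbb A^r$,*
$$\max_w\psi(n\pi_w)\le\rho^p\sum_w\psi(n\pi_w),\qquad\sum_{w\text{ ends in }v}\psi(n\pi_w)\ge c\sum_w\psi(n\pi_w).$$

*Proof.* (a) The chain of $r$-blocks has $r$-step transition probabilities, and hence stationary probabilities, at least $\varepsilon^r$. By Doeblin's theorem, the $r$ letters preceding time $t+g$ equal $v$ with conditional probability at most $(1+C\rho^g)\pi(v)$. Multiply by the probability of $u$ after $v$, and sum over $v$. The second bound holds because every transition probability is at most $1-\varepsilon$.

(b) Changing one letter affects at most $r+1$ transition factors. It therefore multiplies the probability of a word by at least $c_0=\varepsilon^{r+1}$. Also, $\psi$ is increasing and $\psi(c_0x)\ge c_0^2\psi(x)$. Fix $w$, choose one alternative letter at each position, and sum over the $2^p$ words obtained by altering a subset of positions. This gives $\sum_{w'}\psi(n\pi_{w'})\ge(1+c_0^2)^p\psi(n\pi_w)$. For the second claim, the map that replaces the last $r$ letters by $v$ is $|\mathbb A|^r$-to-one, and it multiplies probabilities by at least $c_0^r$. ∎

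**Lemma B2.** *Let $k_w$ count the visits to $w$ during $\ell\le n$ consecutive times. Then, for $j\ge1$,*
$$\mathrm E\binom{k_w}{j+1}\le C(1+n\pi_w)\,\mathrm E\binom{k_w}{j}.\tag{8}$$
*Moreover,*
$$\mathrm EQ_n\le C\big(\bar Q+\bar Q^{1/2}\big),\qquad\sum_{w\text{ light}}\mathrm E\binom{k_w}2\le C\big(N+\sqrt N\big).\tag{9}$$

*Proof.* By Lemma B1(a), $P(W_{t+k}=w\mid\mathcal F_t)$ is at most $\rho^k$ for $1\le k<p$, and at most $C\pi_w$ for $k\ge p$. The conditional mean number of visits after time $t$ is thus at most $C(1+n\pi_w)$. Apply this at the last time of each increasing $j$-tuple of visits to obtain (8).

For $1\le k<p$, the probability $\pi_k(w,w)$ vanishes unless $w$ has period $k$. Such a word is determined by its last $k$ letters $u$, and $\pi_k(w,w)\le C\pi_w\pi(u)$. Since $\sum_{u\in\mathbb A^k}\pi(u)=1$, every set $\mathcal L$ of contexts satisfies
$$\sum_{w\in\mathcal L}\mathrm E\binom{k_w}2\le C\sum_{w\in\mathcal L}(n\pi_w)^2+Cp\max_{w\in\mathcal L}n\pi_w.$$
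By Lemma B1(b), the maximum is at most $\rho^{p/2}\bar Q^{1/2}$ over all contexts, and at most $\rho^{p/2}N^{1/2}$ over the light ones. As $p\rho^{p/2}\le C$, (9) follows. ∎

**Lemma B3.** *Suppose $N\to\infty$. Let $k_w$ and $k'_w$ count the visits to $w$ during $\ell$ consecutive times in two independent copies of the chain, where $n/10\le\ell\le n$. Then:*

*(a) $\sum_wk_wk'_w\ge\bar Q/200$ with probability tending to one.*

*(b) $\mathrm E\sum_w\min(k_w,k'_w)\le N$.*

*(c) For $v\in\mathbb A^r$, $\ N\big/\sum_{w\text{ ends in }v}\min(k_w,k'_w)=O_p(1)$.*

*Proof.* For weights $f_w\in[0,1]$, let $V=\sum_wf_wk_wk'_w$. Then $\mathrm EV=\ell^2\sum_wf_w\pi_w^2$ and $\mathrm EV^2=\|\Gamma\|^2$, where
$$\Gamma(w,w')=\mathrm E\,k_wk_{w'},\qquad\|\Gamma\|^2=\sum_{w,w'}f_wf_{w'}\Gamma(w,w')^2.$$
Lemma B1(a) gives
$$\Gamma(w,w')\le(\ell^2+C\ell)\pi_w\pi_{w'}+\ell\sum_{|k|<p}\pi_k(w,w').$$
For $0\le k<p$, we have $\pi_k(w,w')\le\rho^k\pi_w$ and $\sum_{w'}\pi_k(w,w')=\pi_w$. Hence $\|\pi_k\|^2\le\rho^k\sum_wf_w\pi_w^2$. By symmetry, $\|\pi_{-k}\|=\|\pi_k\|$. Minkowski's inequality now yields
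$$(\mathrm EV^2)^{1/2}\le(1+C/\ell)\,\mathrm EV+C(\mathrm EV)^{1/2}.$$
Thus $V/\mathrm EV\to1$ in probability whenever $\mathrm EV\to\infty$. Taking $f\equiv1$ proves (a).

Part (b) follows from $\min(k_w,k'_w)\le\min(k_w,k_wk'_w)$ and independence.

For (c), take $f_w=\min\{1,1/(n\pi_w)\}$ if $w$ ends in $v$, and $f_w=0$ otherwise. Then $\mathrm EV\ge cN$ by Lemma B1(b). Fix $K>0$. If $f_w(k_w+k'_w)\le K$, then $f_wk_wk'_w\le K\min(k_w,k'_w)$. The remaining contexts contribute to $V$ an amount whose mean is at most
$$\frac1K\sum_wf_w^2\,\mathrm E\{k_wk'_w(k_w+k'_w)\}\le\frac CK\sum_wf_w^2\,\ell^2\pi_w^2(1+n\pi_w)\le\frac CK\,\mathrm EV.$$
Here we used (8) with $j=1$, and $f_w(1+n\pi_w)\le2$. By Markov's inequality, the sum in (c) is at least $\mathrm EV/(4K)$ with probability at least $1-C/K-o(1)$. ∎

## Appendix C. Main Proofs

Fix a kernel and $\gamma=(v,y,z)$. For a context $w$, put
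$$U_a=1(y_a\le y)-F_{Y|W}(y|w),\qquad V_a=1(z_a\le z)-F_{Z|W}(z|w),$$
$$g_w(a,a')=U_{a'}(V_{a'}-V_a)+V_{a'}(U_{a'}-U_a).$$
Let $M_\gamma(A,B)$ be the sum defining $T_\gamma(A,B)$, with $g_w$ in place of $h_{y,z}$ at each pair with context $w$.

**Lemma C1.** *We have $T_\gamma(A,B)=\frac12\{M_\gamma(A,B)+M_\gamma(B,A)\}$. For fixed $a$ and $a'\sim q(\cdot|w)$, the variable $g_w(a,a')$ has mean $2\Delta(w,y,z)$ and lies in an interval of length at most $2$.*

*Proof.* The pairing is symmetric in $A$ and $B$, and $g_w(a,a')+g_w(a',a)=2h_{y,z}(a,a')$. This gives the identity. The variables $U_{a'}$ and $V_{a'}$ are centered, and their product has mean $\Delta$. This gives the mean.

Replacing either indicator by its complement changes only the sign of $g_w$. We may therefore assume that both indicators vanish at $a$. If $\mu$ and $\nu$ are their means, the possible values of $g_w$ are $0$, $-\mu$, $-\nu$ and $2-\mu-\nu$. These span an interval of length $2-\min(\mu,\nu)$. ∎

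**Proof of Theorem 1.** Define $\Psi(A,B)$ by (3), with $M_\gamma(A,B)$ in place of $T_\gamma(A,B)$. Since $R_v$ is symmetric and $x\mapsto e^{bx^2}$ is convex for $b>0$, Lemma C1 gives
$$\Phi(A,B)\le\tfrac12\{\Psi(A,B)+\Psi(B,A)\}.\tag{10}$$

*Step 1: the later block.* Let $2m<s\le t-m$ and $t+m\le n$. Both $B_s$ and $R_0$ are $\mathcal F_t$-measurable. Consider a time $i$ with $t+p\le i<t+m$. Whether $i$ is paired, its context, and the letter of its partner are all $\mathcal F_i$-measurable. By Lemma C1 and $\mathrm H_0$, the terms of $M_\gamma(B_s,B_t)$ are martingale differences with conditional range at most $2$. Hoeffding's lemma, applied at successive times, gives for every real $\lambda$
$$\mathrm E\big[\exp\{\lambda M_\gamma(B_s,B_t)-\lambda^2R_v(B_s,B_t)/2\}\mid\mathcal F_t\big]\le1.$$
Integrate over $\lambda$ against the centered normal law with variance $1/R_0$, and sum with the weights $\omega_\gamma$. The result is
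$$\mathrm E[\Psi(B_s,B_t)\mid\mathcal F_t]\le1.\tag{11}$$

*Step 2: exchanging the blocks.* A switch $(s,s',t,t')$ cuts $\xi_1\cdots\xi_n$ into five words $b_0b_1b_2b_3b_4$, where $b_1,b_2,b_3,b_4$ start at times $s,s',t,t'$. Keep $W_1$, and form the path $b_0b_3b_2b_1b_4$.

Both $b_1$ and $b_3$ lead from the context $W_s$ to the context $W_{s'}$. Every letter therefore keeps its context. The multiset of pairs $(W_i,\xi_i)$ is unchanged, and so are the probability of the path and $Q_n$. Since $s>2m$, the quantities $Q_{2m}$ and $R_0$ are also unchanged.

The new path has the switch
$$(s,\ s+|b_3|,\ s+|b_3|+|b_2|,\ t'),$$
and applying it restores the original path. We thus have a probability-preserving involution on the set of pairs consisting of a path and one of its switches. It exchanges the two blocks $B_s$ and $B_t$, because they are the first $m$ letters of $b_1$ and $b_3$. Writing $G=(1+Q_{2m})/(1+Q_n)^3$, we conclude that
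$$\mathrm E\Big[G\sum_{\mathcal S}\Psi(B_t,B_s)\Big]=\mathrm E\Big[G\sum_{\mathcal S}\Psi(B_s,B_t)\Big].\tag{12}$$

*Step 3: summation.* Each $(s,t)$ belongs to at most $Q_n$ switches, and $Q_{t-1}\le Q_t\le Q_n$. By (10) and (12),
$$\mathrm E\,\mathcal E_n\le\mathrm E\sum_{t=2m+1}^{n-m}\ \sum_{s=2m+1}^{t-m}\frac{(1+Q_{2m})\,1(W_s=W_t)}{(1+Q_{t-1})(1+Q_t)}\,\Psi(B_s,B_t).$$
The coefficient of $\Psi$ is $\mathcal F_t$-measurable, so (11) lets us replace $\Psi$ by one. Finally, $\sum_{s<t}1(W_s=W_t)=Q_t-Q_{t-1}$. Hence
$$\mathrm E\,\mathcal E_n\le\mathrm E\Big[(1+Q_{2m})\sum_{t=2m+1}^n\Big(\frac1{1+Q_{t-1}}-\frac1{1+Q_t}\Big)\Big]\le1.$$
The bound on the level follows from Markov's inequality. ∎

**Proof of Theorem 2.** The hypothesis implies $\delta^2N\to\infty$, and hence $N\to\infty$. Since $N\le n^2\rho^p$, we have $p=O(\log n)$. Thus $m-p\ge n/10$ for large $n$. Choose $\gamma=(v,y,z)$ with $|v|=r$ such that $|\Delta(w,y,z)|=\delta$ for the contexts $w$ ending in $v$. Denote the common value of $\Delta(w,y,z)$ at these contexts by $\Delta_\gamma$.

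*Step 1: independent blocks.* Let $A$ and $B$ be independent stationary blocks of length $m$. Given $A$, Lemma C1 shows that $M_\gamma(A,B)-2\Delta_\gamma R_v$ is a sum of martingale differences, each paired position contributing conditional variance at most one. Its second moment is therefore at most $\mathrm ER_v\le N$, by Lemma B3(b). The same holds with $A$ and $B$ exchanged, so
$$T_\gamma(A,B)=2\Delta_\gamma R_v+O_p(\sqrt N).$$
Call $(A,B)$ *good* if
$$N/K\le R_v\le R_\emptyset\le KN\qquad\text{and}\qquad|T_\gamma|\ge\delta R_v.$$
Fix $\zeta\in(0,1)$. By Lemma B3(b,c) and $\delta\sqrt N\to\infty$, there is a $K$ such that, for large $n$, the pair $(A,B)$ is good with probability at least $1-\zeta$.

*Step 2: many switches.* Let $J_i=\{(i-1)m+1,\dots,im\}$, and define
$$\mathcal C=\{(s,t)\in J_3\times J_7:W_s=W_t\},\qquad\mathcal C'=\{(s',t')\in J_5\times J_9:W_{s'}=W_{t'}\}.$$
An element of $\mathcal C$ and an element of $\mathcal C'$ always form a switch. Each of $|\mathcal C|$, $|\mathcal C'|$ and $Q_{2m}$ is at least a count of the form in Lemma B3(a), computed from two disjoint blocks. For $Q_{2m}$, use $B_1$ and $B_{m+1}$. By Lemmas B1(a) and B3(a), all three are at least $\bar Q/200$ with probability tending to one. By (9), $Q_n\le\bar Q/\zeta$ with probability at least $1-C\zeta$.

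*Step 3: most switches are good.* For $(s,t)\in J_3\times J_7$, the blocks $W_s,B_s,W_t,B_t$ occupy disjoint times. Lemma B1(a) gives
$$P\{W_s=W_t,\ (B_s,B_t)\text{ is not good}\}\le C\zeta\sum_w\pi_w^2.$$
The mean number of elements of $\mathcal C$ with blocks that are not good is thus at most $C\zeta\bar Q$. With probability at least $1-C\zeta-o(1)$, at least $\bar Q/400$ elements of $\mathcal C$ have good blocks. Likewise, $(B_1,B_{m+1})$ is good with probability at least $1-C\zeta$, and then $N/K\le R_0\le KN+1$.

On the intersection of all these events, (3) and (4) give
$$\mathcal E_n\ge c_\zeta\exp(c_\zeta\delta^2N),$$
where $c_\zeta>0$ does not depend on $n$. The right side eventually exceeds $1/\alpha_n$. The power is therefore at least $1-C\zeta-o(1)$, and $\zeta$ is arbitrary. ∎

**Proof of Theorem 3.** We construct a mixture $\bar P$ of null laws with $\mathrm{KL}(P\,\|\,\bar P)\le D$. Let $P_w$ be the transition law of $P$ at $w$. Let $\mu_w$ and $\nu_w$ be its $Y$ and $Z$ marginals, and write its $(Y,Z)$ marginal as $\mu_w\otimes\nu_w+d_w$. The function $d_w$ has zero marginals. Masses are a fixed linear function of the distribution function on $\mathsf Y\times\mathsf Z$, so $|d_w|\le C\delta$.

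*Step 1: the prior.* Draw $W_1$ from $\pi$ and, independently, draw the rows $q_w=q(\cdot|w)$ independently of one another. Each row keeps the conditional law of the $X$ component given $(Y,Z)$ under $P_w$. It remains to specify the $(Y,Z)$ marginal.

If $w$ is heavy, or if $d_w=0$, use $\mu_w\otimes\nu_w$. Otherwise define $\eta>0$ by
$$\eta^2=\max_{y,z}\frac{-d_w(y,z)}{\mu_w(y)\nu_w(z)}.$$
Then $\eta^2\le\min(C\delta,1-\varepsilon)$ and $|d_w|\le\eta^2$. Moreover, $\mu_w\otimes\nu_w+d_w/\eta^2$ is a probability law with marginals $\mu_w$ and $\nu_w$. Draw $(y^*,z^*)$ from it, and use the product law
$$\{(1-\eta)\mu_w+\eta1_{y^*}\}\otimes\{(1-\eta)\nu_w+\eta1_{z^*}\},$$
where $1_y$ is the point mass at $y$. Its mean is $\mu_w\otimes\nu_w+d_w$. Since $1-\eta\ge\varepsilon/2$, we obtain
$$\mathrm Eq_w=P_w,\qquad q_w\ge c,\qquad|q_w-P_w|\le C\eta,\qquad|\log(q_w/P_w)|\le C\eta.\tag{13}$$
Every kernel drawn in this way satisfies $\mathrm H_0$.

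*Step 2: the divergence.* The likelihood of a path is a product of factors, each involving one row. Under $\bar P$, the predictive law at a visit to $w$ therefore depends only on the letters $a_1,\dots,a_j$ seen at earlier visits to $w$. For a randomized row it equals
$$\bar q=\mathrm E[Lq_w],\qquad L=\frac{\prod_{i\le j}q_w(a_i)}{\mathrm E\prod_{i\le j}q_w(a_i)},$$
where expectations are over the prior. By (13), $|\log L|\le Cj\eta$. Since $\mathrm EL=1$, it follows that $\mathrm E|L-1|=2\mathrm E(1-L)_+\le Cj\eta$. Consequently
$$|\bar q-P_w|=\big|\mathrm E[(L-1)(q_w-P_w)]\big|\le Cj\eta^2\le Cj\delta.$$
As $\bar q\ge c$, bounding the divergence by $\chi^2$ gives $\mathrm{KL}(P_w\|\bar q)\le Cj^2\delta^2$. A visit to a heavy context costs at most $C\delta^2$, and a visit to a context with $d_w=0$ costs nothing.

Let $k_w$ count all visits to $w$. The chain rule and the identity $\sum_{j<k}j^2=2\binom k3+\binom k2$ give
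$$\mathrm{KL}(P\|\bar P)\le C\delta^2\Big[\sum_{w\text{ heavy}}n\pi_w+\sum_{w\text{ light}}\mathrm E_P\Big\{2\binom{k_w}3+\binom{k_w}2\Big\}\Big].$$
By Lemma B2, this is at most $C\delta^2(N+\sqrt N)$.

*Step 3: testing.* The test rejects with probability at most $\alpha$ under $\bar P$. The first bound in (6) follows from Pinsker's inequality. The second follows from the data-processing bound $\mathrm{KL}\ge\beta\log(1/\alpha)-\log2$. The third is the Bretagnolle–Huber inequality $\alpha+1-\beta\ge\frac12e^{-\mathrm{KL}}$.

For the last assertion, note that $D\le C(x+\sqrt x)$ with $x=\delta^2N$. Along subsequences on which $\alpha_n$ stays away from zero, use the first bound. Along subsequences on which $\alpha_n\to0$, use the second. ∎

**Proof of Corollary 1.** The matrix defining $\Lambda$ is primitive. By the Perron–Frobenius theorem, $\Lambda$ is smooth and, for each fixed $\theta$,
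$$\sum_w\pi_w^\theta\asymp e^{p\Lambda(\theta)}.\tag{14}$$
In particular, $\bar Q\asymp n^2e^{-pH_2}$. Since $n\pi_w\le\bar Q^{1/2}$ for every $w$,
$$\min(\bar Q,\bar Q^{1/2})\le N\le\bar Q.$$
The stated condition is thus equivalent to $N\to\infty$. If it holds, apply Theorems 1 and 2 with $\alpha_n=e^{-\sqrt N}$. If it fails, $D$ is bounded along a subsequence, and the third bound in (6) keeps the sum of the two errors away from zero. ∎

**Proof of Corollary 2.** Word probabilities under $P_n$ and $P$ differ by a factor $n^{o(1)}$, uniformly over $\mathbb A^p$. By (14), under either law,
$$\sum_w(n\pi_w)^\theta=n^{\theta+\tau\Lambda(\theta)+o(1)}.$$
The inequality $\min(x,x^2)\le x^\theta$ for $1\le\theta\le2$ gives the upper bound in (7).

Suppose $\tau<1/H$. The function $\theta+\tau\Lambda(\theta)$ equals $1$ at $\theta=1$ and has positive derivative there. For $\theta$ slightly below one,
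$$0\le n-N\le\sum_{w\text{ light}}n\pi_w\le\sum_w(n\pi_w)^\theta=o(n).$$
Hence $N/n\to1$, and $\kappa(\tau)=1$ by convexity of $\Lambda$.

Now suppose $\tau\ge1/H$. It suffices to prove the lower bound in (7) under $P$. Let $\theta$ attain the minimum, and draw $w$ with probability proportional to $\pi_w^\theta$. Chernoff's bound, (14) and the differentiability of $\Lambda$ show that $p^{-1}\log\pi_w\to\Lambda'(\theta)$ in probability. Thus $n\pi_w=n^{b+o_p(1)}$, where $b=1+\tau\Lambda'(\theta)$.

The optimality of $\theta$ gives $b=0$ if $1<\theta<2$, $b\ge0$ if $\theta=1$, and $b\le0$ if $\theta=2$. In all three cases the second factor in
$$N=\sum_w(n\pi_w)^\theta\,\min\{(n\pi_w)^{1-\theta},(n\pi_w)^{2-\theta}\}$$
is $n^{o(1)}$ on a set carrying at least half of the first factor's total. This proves (7).

If $\tau>1/H$, the derivative at $\theta=1$ is negative, so $\kappa(\tau)<1$. The function $\Lambda(\theta)/\theta$ is nonincreasing, by (14) and the monotonicity of $\ell^\theta$ norms. Hence $\kappa(\tau)>0$ exactly when $\tau<2/H_2$. The statements about power follow from Theorems 2 and 3. ∎

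**Proof of Theorem 4.** (i) The statistic $\Sigma$ determines the multiset of $W_2,\dots,W_n$, and so the multiset of their last letters $\xi_1,\dots,\xi_{n-1}$. It also determines the multisets of $Y_1,\dots,Y_n$ and of $Z_1,\dots,Z_n$. Comparing these identifies $\xi_n$. Therefore $\prod_tf_3(Y_t,Z_t)$ is a function of $\Sigma$.

The remaining factors in the probability of the path are functions of $\Sigma$ by its definition. Under $P$, the path is thus uniform given $\Sigma$, and the test rejects with conditional probability at most $\alpha$.

(ii) Let $L_n$ be the number of times whose context occurs at least twice in the sample. By (9) and Corollary 2,
$$\mathrm EL_n\le\sum_{w\text{ heavy}}n\pi_w+2\sum_{w\text{ light}}\mathrm E\binom{k_w}2\le C(N+\sqrt N)=o(n).$$
Consider the kernel that puts all its mass on the observed letter at each context seen once, and is uniform elsewhere. It satisfies $\mathrm H_0$ and gives the data likelihood $|\mathbb A|^{-L_n}$.

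By Markov's inequality, with probability at least $1-1/n$ the numerator $\widehat P$ is at most $n$ times the true conditional probability of the data. That probability is at most $(1-\varepsilon)^n$. On this event the likelihood ratio is at most $n(1-\varepsilon)^n|\mathbb A|^{L_n}$, which tends to zero in probability. ∎
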